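\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE Sleeping Multi-Armed Bandits with Uncalibrated, Correlated, and Drifting Predictions: Near-Optimal Regret for Fast Uplink Grants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fast uplink grant allocation, a base station schedules $l$ out of $n$ devices per slot on the basis of predicted activity probabilities. Ali \emph{et al.} bounded the regret of this sleeping bandit problem by a logarithmic term plus prediction-error terms that are linear in the horizon $T$. In this paper, the predictions may be distorted by an unknown monotone map for each device, correlated across devices, and adapted to the past. An index algorithm is proposed whose regret, against the best scheduler that sees the same predictions, is $\tilde O(\sqrt{nlT}+n\sqrt{(\kappa-1)T})$. Here, $\kappa\ge1$ bounds the conditional density of one prediction given the others and the past. This rate, capped at $lT$, is shown to be minimax optimal up to logarithms for all $n\ge2l$, $\kappa$, and $T$. Under arbitrary correlation and bounded drift, the same algorithm attains the optimal order $T^{2/3}$ up to a logarithm. For finitely many prediction values, its regret is logarithmic. The algorithm needs no knowledge of the distortions or of the dependence.
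\end{abstract}
\begin{IEEEkeywords}
Machine Type Communications, Fast Uplink Grant, Sleeping Bandits, Calibration, Minimax Regret
\end{IEEEkeywords}

\section{Introduction}
Machine type devices (MTDs) send short packets, so a scheduling request can cost as much as the data it announces. With a \emph{fast uplink grant}, the base station (BS) does without the request. It predicts which MTDs have data and assigns resources to some of them directly. A grant that reaches an idle MTD is lost, and the value of a packet is revealed only on reception. The BS must therefore learn whom to serve while relying on imperfect predictions.

Ali \emph{et al.} \cite{ali} cast this task as a sleeping multi-armed bandit (MAB). Their algorithm multiplies an upper confidence bound (UCB) \cite{auer} on the mean reward $\mu_i$ of MTD $i$ by its predicted activity probability $P_i$. Their Theorem~1 states a regret bound of the form
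\begin{equation}\label{eq:old}
\big(O(\ln T)+f(e_1)T\big)\sum_{j=1}^{n-1}\frac{1}{(P_j\mu_j-P_{j+1}\mu_{j+1})^2}+\mu_1f(e_2)T,
\end{equation}
where $f(e_1)$ and $f(e_2)$ are unspecified functions of two prediction errors. This leaves open how much of the linear loss can be avoided, and at what rate. Two features of practical predictors make the question difficult. Their outputs are rarely accurate probabilities, and event-driven traffic makes the outputs for different MTDs move together and change over time.

When availability is revealed exactly, the authors in \cite{kns} obtain the optimal order $\ln T\sum_j(\mu_j-\mu_{j+1})^{-1}$. Later works treat adversarial losses \cite{nm} and multiple plays \cite{hhp}, and randomly triggered arms are studied in \cite{wc,cmoss}. These models have no predictor whose meaning must be learned. The work closest to ours is \cite{cs}, where two arms have unknown nondecreasing mean rewards in one shared uniform context. Its authors prove the bounds $O(T^{2/3}\ln^{3/2}T)$ and $\Omega(T^{2/3})$, and they allow heavy-tailed noise. Square-root regret with an unknown monotone link is obtained in \cite{kang}, but that link is common to all arms and does not affect their ranking.

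We use several ideas from other areas. Confidence bands for monotone curves built from interval averages appear in \cite{dumbgen,yb}. In auction learning, square-root regret is obtained by estimating integrated quantities, with independent bidders in \cite{rs} and with censored feedback in \cite{hzw}. Our measure of dependence is a coordinatewise version of the smoothed adversary of \cite{rst,hrs}. For supervised learning against such an adversary with an unknown reference law, rates of the type $\sqrt{\kappa T}$ are given in \cite{brs,blanchard}. To our knowledge, no earlier result determines what dependence between uncalibrated predictions costs in a bandit problem.

This paper replaces \eqref{eq:old} by explicit bounds with nearly matching converses. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(nT)$. Our contributions are the following.
\begin{itemize}
\item We separate the loss that no scheduler can avoid from the loss due to learning. A monotone distortion of the predictions, however large, belongs to the second kind. The algorithm of \cite{ali} can lose linearly under such a distortion.
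\item We propose an index algorithm for $l$ grants per slot and prove the regret bound $\tilde O(\sqrt{nlT}+n\sqrt{(\kappa-1)T})$, where $\kappa$ measures dependence. Thus, bounded dependence lowers the exponent $2/3$ of \cite{cs} to $1/2$, without any smoothness of the distortions.
\item For arbitrary correlation between MTDs, we prove the bound $\tilde O((\kappa_0n^2l)^{1/3}T^{2/3})$ for the same algorithm, where $\kappa_0$ measures drift over time. The logarithmic term of \eqref{eq:old} is also retained.
\item We prove lower bounds that determine the minimax regret up to logarithms, for every $\kappa\ge1$ and for every pair $2\le\kappa_0\le\kappa$.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} gives the algorithm and its analysis, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
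A BS serves $n\ge2$ MTDs over $T\ge2$ slots with $l\in\{1,\dots,n\}$ grants per slot. In slot $t$, the predictor names a candidate set $\mathcal K_t$, which may depend on the past in any way. It then outputs a \emph{score} $P_i(t)\in[0,1]$ for each candidate. The BS sees the score vector $\mathbf P(t)$ and grants a set $\mathcal X_t\subseteq\mathcal K_t$ of at most $l$ MTDs. It observes the reward $\theta_i(t)\in[0,1]$ only for $i\in\mathcal X_t$. The reward is the quality-of-service utility of the delivered packet, and it is zero for an idle MTD.

Let $\mathcal F_t$ be the $\sigma$-field of everything up to and including the choice of $\mathcal K_t$. Let $\mathcal G_{i,t}$ be generated by $\mathcal F_t$ and the current scores of the candidates other than $i$. Write $\bar\theta_i(t)=\E[\theta_i(t)\mid\mathcal F_t,\mathbf P(t)]$.

\subsection{Prediction Metrics}
Three quantities describe the predictor. None of the objects in their definitions is known to the BS.

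\subsubsection{Departure from monotonicity}
Let $\epsilon\in[0,1]$ be such that, for some fixed nondecreasing functions $g_i:[0,1]\to[0,1]$,
\begin{equation}\label{eq:mono}
g_i(P_i(t))-\epsilon\le\bar\theta_i(t)\le g_i(P_i(t))\qquad\text{for all }t\text{ and }i\in\mathcal K_t.
\end{equation}
Every predictor satisfies \eqref{eq:mono} for some $\epsilon$. If the scores are the true activity probabilities, then $g_i(x)=\mu_ix$ and $\epsilon=0$. We still have $\epsilon=0$ if the true probability is any nondecreasing function of the score, possibly discontinuous and different for each MTD.

\subsubsection{Dependence}
Let $\kappa\ge1$ be such that, for some fixed probability laws $F_i$ on $[0,1]$,
\begin{equation}\label{eq:kappa}
\Prob[P_i(t)\in\cdot\mid\mathcal G_{i,t}]\le\kappa F_i(\cdot)\qquad\text{whenever }i\in\mathcal K_t.
\end{equation}
We set $\kappa=\infty$ if no finite value works. Independent scores with fixed laws, and constant scores in particular, have $\kappa=1$. Condition \eqref{eq:kappa} also holds if, given the past and an arbitrarily evolving hidden state, the scores are independent with densities at most $\kappa$.

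\subsubsection{Drift}
Define $\kappa_0$ in the same way with $\mathcal F_t$ in place of $\mathcal G_{i,t}$, possibly with other reference laws. One can always take $\kappa_0\le\kappa$. Score vectors that are i.i.d.\ over time have $\kappa_0=1$, however strongly their coordinates are correlated.

\subsection{Problem Formulation}
Let $\mathcal X_t^*$ consist of the $\min\{l,|\mathcal K_t|\}$ candidates with the largest $\bar\theta_i(t)$. This is the best choice for a scheduler that sees the scores and knows the whole model. We seek to minimize the regret
\begin{equation}\label{eq:regret}
R(T)=\E\sum_{t=1}^T\Big(\sum_{i\in\mathcal X_t^*}\bar\theta_i(t)-\sum_{i\in\mathcal X_t}\bar\theta_i(t)\Big).
\end{equation}
The results are expressed through
\[
\lambda=l+(\kappa-1)n,\qquad \lambda_0=l+(\kappa_0-1)n.
\]
Since $n\ge l$, we have $\lambda\ge\kappa l$.

\section{Proposed Multi-Armed Bandit Framework and Algorithm}\label{sec:alg}
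\subsection{Proposed Algorithm}
For an interval $J\subseteq[0,1]$, let $N_{i,t}(J)$ be the number of slots before $t$ in which MTD $i$ was granted with a score in $J$. Let $Z_{i,t}(J)$ be its total reward in these slots. Intervals may be open, closed, half-open, or single points. Wasted grants, which are discarded in \cite{ali}, count here as samples of value zero.

By monotonicity, any interval to the right of $x$ gives an upper bound on $g_i(x)$. As in the bands of \cite{dumbgen,yb}, we take the best one:
\begin{equation}\label{eq:index}
U_{i,t}(x)=\min\bigg\{1,\ \min_{J\subseteq[x,1]:\,N_{i,t}(J)\ge1}\bigg(\frac{Z_{i,t}(J)}{N_{i,t}(J)}+\sqrt{\frac{\psi}{N_{i,t}(J)}}\bigg)\bigg\},
\end{equation}
where $\psi=864\ln(2nT)$ and an empty minimum is $+\infty$. We have not optimized the constants. The function $U_{i,t}$ is nondecreasing. Only intervals with endpoints at past scores matter, so it can be computed in $O(t^2)$ operations.

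\begin{algorithm}[ht]
\caption{The Monotone Sleeping MAB Algorithm.}\label{alg}
\begin{algorithmic}
\For{$t=1$ to $T$}
\State Observe $\mathcal K_t$ and $\mathbf P(t)$, and compute the index $U_{i,t}(P_i(t))$ of each candidate.
\State Grant the $\min\{l,|\mathcal K_t|\}$ candidates with the largest indices, breaking ties by MTD number.
\State Store $(P_i(t),\theta_i(t))$ for every granted MTD $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Prediction Error}\label{sec:error}
The analysis in \cite{ali} uses an oracle that also knows which MTDs are active. To compare the two notions, let $A_i(t)\in\{0,1\}$ indicate activity. Suppose that the mean reward, given the past, the scores, and the activities, is $A_i(t)\mu_i$. The regret against that oracle is then
\[
B(T)+R(T),
\]
where $B(T)$ is the expected total advantage of the oracle over the sets $\mathcal X_t^*$. Every scheduler has $R(T)\ge0$. If the traffic and the predictor do not react to the grants, $B(T)$ is the same for all schedulers and is therefore unavoidable. It vanishes when the scores determine the activities.

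For $l=1$, the term $B(T)$ is controlled by the two errors of \cite{ali}. Omit $t$, let $i$ be the best active candidate, and let $j$ maximize $P_j\mu_j$. Since $P_i\mu_i\le P_j\mu_j$,
\[
\mu_i-A_j\mu_j\le\mu_i(1-P_i)+\mu_jP_j(1-A_j).
\]
Here, $e_1=1-P_i$ and $e_2=P_j(1-A_j)$ are those errors, and we set both to zero if no candidate is active. The set $\mathcal X_t^*$ earns at least as much as $j$ in expectation, so $B(T)\le\max_i\mu_i\sum_t\E[e_1(t)+e_2(t)]$. Unlike in \eqref{eq:old}, no inverse gaps appear.

The algorithm of \cite{ali} can lose linearly even when $B(T)=0$. Let MTD~1 be active with probability $1/2$ in each slot, with reward $1$ when active. Let its score be $0.9$ when it is active and $0.8$ otherwise. Let MTD~2 always be active, with score $1$ and reward $1/2$. After its first success, MTD~1 has index at least $0.8$ in that algorithm. MTD~2 then receives $O(\ln T)$ grants in expectation, and the regret is at least $T/4-O(\ln T)$. By Theorem~\ref{thm:main}(c) below, Algorithm~\ref{alg} has regret $O(\ln T)$ on this instance.

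\subsection{Regret Analysis of the Proposed Algorithm}
The usual UCB analysis adds up the widths $U_{i,t}-g_i$, which for general monotone curves gives nothing better than $T^{2/3}$. We instead count costly grants. Once the other scores are fixed, the scores at which MTD $i$ is granted at a loss of at least $\Delta$ lie in a single interval with few past samples. Condition \eqref{eq:kappa} limits how often its score can fall in such an interval.

Let $(\mathcal H_{i,t},\gamma)$ stand for either $(\mathcal G_{i,t},\kappa)$ or $(\mathcal F_t,\kappa_0)$, and let $F_i$ be the corresponding reference law. Define the measures
\begin{align*}
\nu_{i,t}(J)&=\sum_{s<t}\Prob[i\in\mathcal X_s,\ P_i(s)\in J\mid\mathcal H_{i,s}],\\
\Lambda_{i,t}(J)&=\sum_{s<t}\E\big[\theta_i(s)\one\{i\in\mathcal X_s,\ P_i(s)\in J\}\mid\mathcal H_{i,s}\big].
\end{align*}
The grants are determined by $\mathcal F_s$ and $\mathbf P(s)$. Hence, \eqref{eq:mono} and the tower property give
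\begin{equation}\label{eq:comp}
\int_J(g_i-\epsilon)\,d\nu_{i,t}\le\Lambda_{i,t}(J)\le\int_Jg_i\,d\nu_{i,t}.
\end{equation}

\begin{lemma}\label{lem:conc}
If $\gamma\le T$, there are events $\mathcal E_t\in\mathcal F_t$, $t\le T$, whose intersection $\mathcal E$ has probability at least $1-1/(nT)$, such that on $\mathcal E_t$, for all $i$ and all intervals $J$,
\[
\Big|\sqrt{N_{i,t}(J)}-\sqrt{\nu_{i,t}(J)}\Big|\le\frac{\sqrt\psi}{4},\qquad
\Big|\sqrt{Z_{i,t}(J)}-\sqrt{\Lambda_{i,t}(J)}\Big|\le\frac{\sqrt\psi}{4}.
\]
\end{lemma}
\begin{proof}
Put $L=6\ln(2nT)\ge12$, so that $\sqrt\psi/4=3\sqrt L$. Fix $i$, and let $(X_t,Y_t)$ be either $(N_{i,t},\nu_{i,t})$ or $(Z_{i,t},\Lambda_{i,t})$.

Split $[0,1]$ into the $j/T^2$-quantiles of $F_i$, $1\le j<T^2$, taken as single points, and the remaining intervals. Each remaining interval has $F_i$-mass at most $T^{-2}$. Its $Y_t$-mass is at most $1$, because $Y_t\le\gamma TF_i$. Call a union of consecutive pieces a grid interval. There are at most $2T^4$ of them.

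For a random variable $\xi\in[0,1]$ and $|\eta|\le1$, convexity gives $\E e^{\eta\xi}\le1+(e^\eta-1)\E\xi\le\exp((\eta+\eta^2)\E\xi)$. Thus, for fixed $J$, the process $\exp\{\eta(X_t(J)-Y_t(J))-\eta^2Y_t(J)\}$ is a supermartingale for $(\mathcal H_{i,t})_t$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Let $\mathcal E_t$ be the event that it is at most $e^L$ at time $t$ for all $i$, both pairs, all grid intervals, and all $\eta=\pm1/k$ with $k\in\{1,\dots,T\}$. Then $\Prob[\mathcal E^c]\le8nT^5e^{-L}\le1/(nT)$.

On $\mathcal E_t$, every grid interval satisfies $|X-Y|\le Y/k+kL$. Taking $k=\max\{1,\lceil\sqrt{Y/L}\rceil\}$ gives $|X-Y|\le2\sqrt{LY}+L$. It follows that $X\le(\sqrt Y+\sqrt L)^2$ and $(\sqrt Y-\sqrt L)^2\le X+2L$, so $|\sqrt X-\sqrt Y|\le(1+\sqrt2)\sqrt L$.

Any interval lies between two grid intervals, the smaller possibly empty, whose $Y_t$-masses differ by at most $2$. Since $X_t$ and $Y_t$ are measures, the bound extends to all intervals at an additive cost of $\sqrt2$. The total is at most $3\sqrt L$.
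\end{proof}

The next lemma shows that the index is optimistic, and that it can be far too high only on intervals with few samples.

\begin{lemma}\label{lem:index}
On $\mathcal E_t$, the following hold for every $i$.
\begin{enumerate}
\item[(i)] $U_{i,t}(x)\ge g_i(x)-\epsilon$ for all $x$.
\item[(ii)] If $\Delta\in(0,1]$ and an interval $I$ satisfies $\inf_IU_{i,t}\ge\sup_Ig_i+\Delta$, then $N_{i,t}(I)\le4\psi/\Delta^2$ and $\nu_{i,t}(I)\le6\psi/\Delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $w\in[0,1]$ and an interval $J$ with $N\ge1$, omitting subscripts and the argument $J$. If $\Lambda\ge w\nu$, Lemma~\ref{lem:conc} gives $\sqrt Z\ge\sqrt{wN}-\sqrt\psi/2$. Since $\sqrt w+\sqrt{Z/N}\le2$, this implies $Z/N\ge w-\sqrt{\psi/N}$. In the same way, $\Lambda\le w\nu$ implies $Z/N\le w+\sqrt{\psi/N}$.

For (i), apply the first implication with $w=(g_i(x)-\epsilon)^+$ to each $J\subseteq[x,1]$, using \eqref{eq:comp}.

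For (ii), suppose that $N(I)\ge1$, and let $x$ be the smallest stored score in $I$. Apply the second implication to $J=I\cap[x,1]$ and $w=\sup_Ig_i$. Since $N(J)=N(I)$,
\[
w+\Delta\le U_{i,t}(x)\le w+2\sqrt{\psi/N(I)}.
\]
This gives the bound on $N(I)$, which is trivial if $N(I)=0$. Lemma~\ref{lem:conc} then gives $\sqrt{\nu(I)}\le\frac94\sqrt\psi/\Delta$.
\end{proof}

The last lemma is deterministic. It is a weighted relative of the counting arguments for bounded density ratios in \cite{xie,brs}. The weight is what later produces the sharp dependence on $l$ and $\kappa-1$.

\begin{lemma}\label{lem:count}
Let $F$ be a probability law, and let $\sigma_1,\dots,\sigma_T$ be measures of mass at most $1$ with $\sigma_t\le\gamma F$. Suppose that $\sigma_t$ is carried by a set $I_t$ with $\sum_{s<t}\sigma_s(I_t)\le m$. Let $\omega$ be a bounded positive measurable function, and let $\omega_t\ge0$ be an upper bound for $\omega$ on $I_t$. Then
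\[
\Big(\sum_{t=1}^T\sigma_t(I_t)\Big)^2\le\gamma(2m+1)\Big(\int\frac{dF}{\omega}\Big)\sum_{t=1}^T\omega_t.
\]
\end{lemma}
\begin{proof}
Let $f_t=d\sigma_t/dF\le\gamma$ and $h_t=\sum_{s<t}f_s$. Telescoping gives
\[
\int\omega h_{T+1}^2\,dF=\sum_t\int_{I_t}\omega f_t(2h_t+f_t)\,dF\le\gamma(2m+1)\sum_t\omega_t.
\]
Now apply the Cauchy--Schwarz inequality to $\sum_t\sigma_t(I_t)=\int h_{T+1}\,dF$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} satisfies all of the following bounds.
\begin{enumerate}
\item[(a)] In terms of the dependence,
\[
R(T)\le2\epsilon lT+3(\ln T)\sqrt{\psi\,nT\big(l+(\kappa-1)n\big)\ln(1+n/l)}.
\]
\item[(b)] In terms of the drift, for any correlation between MTDs,
\[
R(T)\le2\epsilon lT+14\,(\psi\kappa_0n^2l)^{1/3}\,T^{2/3}.
\]
\item[(c)] Suppose that $\epsilon=0$ and that the scores of each MTD $i$ lie in a fixed set $\mathcal P_i$ of at most $T$ points. Let $\Delta_i(x)$ be the smallest positive difference $g_j(y)-g_i(x)$ with $j\ne i$ and $y\in\mathcal P_j$, or $\infty$ if there is none. Then
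\[
R(T)\le1+10\psi\sum_{i=1}^n\sum_{x\in\mathcal P_i}\frac1{\Delta_i(x)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $\kappa>T$ in (a), or $\kappa_0>T$ in (b), the bound exceeds $lT$ and is trivial. In (c), the uniform laws on the sets $\mathcal P_i$ allow us to take $\kappa_0=T$. Hence, Lemma~\ref{lem:conc} applies, with $\mathcal H_{i,t}=\mathcal G_{i,t}$ in (a) and $\mathcal H_{i,t}=\mathcal F_t$ in (b) and (c).

\emph{I) Reduction to counting.} Let $M_t$ be the largest $g_j(P_j(t))$ over $j\in\mathcal K_t\setminus\mathcal X_t$, or $0$ if this set is empty. Put
\[
d_{i,t}=\big(M_t-\epsilon-g_i(P_i(t))\big)^+\quad\text{for }i\in\mathcal X_t,
\]
and $d_{i,t}=0$ otherwise. Match $\mathcal X_t^*\setminus\mathcal X_t$ one-to-one with $\mathcal X_t\setminus\mathcal X_t^*$. By \eqref{eq:mono}, each matched pair $(j,i)$ has $\bar\theta_j(t)-\bar\theta_i(t)\le d_{i,t}+2\epsilon$. Therefore,
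\begin{equation}\label{eq:layer}
R(T)\le2\epsilon lT+\E\sum_{i,t}d_{i,t}=2\epsilon lT+\int_0^1G(\Delta)\,d\Delta,
\end{equation}
where $G(\Delta)=\sum_{i,t}\Prob[d_{i,t}\ge\Delta]\le lT$.

Let $W_{i,t}$ be the $l$-th largest index among the candidates other than $i$, or $0$ if there are fewer than $l$ of them. If $d_{i,t}>0$, then $i$ is granted and $W_{i,t}$ is the largest index of a candidate that is not granted. Lemma~\ref{lem:index}(i) shows that, on $\mathcal E_t$,
\begin{equation}\label{eq:chain}
d_{i,t}>0\ \Longrightarrow\ U_{i,t}(P_i(t))\ge W_{i,t}\ge M_t-\epsilon=g_i(P_i(t))+d_{i,t}.
\end{equation}
Fix $\Delta\in(0,1]$ and define
\[
\sigma_{i,t}(\cdot)=\Prob[d_{i,t}\ge\Delta,\ P_i(t)\in\cdot\mid\mathcal H_{i,t}],\qquad D_i=\sum_t\sigma_{i,t}([0,1]).
\]
Then $\sigma_{i,t}\le\gamma F_i$ and $\sum_{s<t}\sigma_{i,s}\le\nu_{i,t}$. Since $\sum_iD_i\le nT$,
\begin{equation}\label{eq:G}
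G(\Delta)=\E\sum_iD_i\le1+\E\Big[\one_{\mathcal E}\sum_iD_i\Big].
\end{equation}

\emph{II) Proof of (a).} Let $S_{i,t}$ be the set of scores at which $i$ would be granted, with the other scores held fixed. Set $S_{i,t}=\emptyset$ if $i\notin\mathcal K_t$. Both $S_{i,t}$ and $W_{i,t}$ are determined by $\mathcal G_{i,t}$. The index is nondecreasing, so $x\in S_{i,t}$ implies $[x,1]\subseteq S_{i,t}$. Moreover, $U_{i,t}\ge W_{i,t}$ on $S_{i,t}$.

By \eqref{eq:chain} and $\mathcal E_t\in\mathcal F_t$, on $\mathcal E_t$ the measure $\sigma_{i,t}$ is carried by the interval
\[
I_{i,t}=S_{i,t}\cap\{x:g_i(x)\le W_{i,t}-\Delta\}.
\]
Lemma~\ref{lem:index}(ii) gives $\nu_{i,t}(I_{i,t})\le m:=6\psi/\Delta^2$.

On $\mathcal E$, apply Lemma~\ref{lem:count} with $\omega(x)=F_i([x,1])+l/n$ and $\omega_t=F_i(S_{i,t})+l/n$. For each $u\ge0$, the set $\{x:F_i([x,1])\le u\}$ has $F_i$-mass at most $u$. Hence,
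\[
\int\frac{dF_i}{\omega}\le\int_0^1\frac{du}{u+l/n}=\ln(1+n/l).
\]
Let $q_{i,t}=\Prob[i\in\mathcal X_t\mid\mathcal G_{i,t}]$. For $i\in\mathcal K_t$, applying \eqref{eq:kappa} to the complement of $S_{i,t}$ gives $1-q_{i,t}\le\kappa(1-F_i(S_{i,t}))$, that is,
\[
\kappa F_i(S_{i,t})\le q_{i,t}+\kappa-1.
\]
The last inequality also holds for $i\notin\mathcal K_t$. Since $2m+1\le13\psi/\Delta^2$, we obtain on $\mathcal E$
\[
D_i^2\le\frac{13\psi}{\Delta^2}\ln(1+n/l)\sum_t\Big(q_{i,t}+\kappa-1+\frac{\kappa l}{n}\Big).
\]
We have $\E\sum_{i,t}q_{i,t}\le lT$ and $\kappa l\le\lambda$. The last sums, added over $i$, therefore have expectation at most $2\lambda T$. Put $V=\sqrt{\psi n\lambda T\ln(1+n/l)}$. By \eqref{eq:G} and the Cauchy--Schwarz and Jensen inequalities,
\[
G(\Delta)\le1+\sqrt{26}\,V/\Delta.
\]
Use $G\le lT$ for $\Delta\le T^{-1/2}$ and this bound elsewhere. Since $V\ge35\,l\sqrt T$,
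\[
\int_0^1G(\Delta)\,d\Delta\le l\sqrt T+1+\tfrac12\sqrt{26}\,V\ln T\le3V\ln T.
\]
Together with \eqref{eq:layer}, this proves (a).

\emph{III) Proof of (b).} For integers $j\ge1$, consider the intervals
\[
I_{i,t}^j=\Big\{x:\ \tfrac{(j-1)\Delta}2\le g_i(x)<\tfrac{j\Delta}2,\ \ U_{i,t}(x)\ge\tfrac{(j+1)\Delta}2\Big\}.
\]
They are determined by $\mathcal F_t$, and at most $2/\Delta$ of them are nonempty because $U_{i,t}\le1$. On $\mathcal E_t$, their union carries $\sigma_{i,t}$ by \eqref{eq:chain}. Lemma~\ref{lem:index}(ii), applied with $\Delta/2$, bounds the $\nu_{i,t}$-mass of each by $24\psi/\Delta^2$.

Lemma~\ref{lem:count} with $m=48\psi/\Delta^3$ and $\omega=\omega_t=1$ now gives $D_i\le10\sqrt{\psi\kappa_0T}\,\Delta^{-3/2}$ on $\mathcal E$. With $C=10n\sqrt{\psi\kappa_0T}$,
\[
\int_0^1G(\Delta)\,d\Delta\le1+\int_0^\infty\min\{lT,C\Delta^{-3/2}\}\,d\Delta=1+3C^{2/3}(lT)^{1/3}.
\]
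Since $3\cdot10^{2/3}<13.93$ and $(\psi\kappa_0n^2l)^{1/3}T^{2/3}\ge30$, this proves (b).

\emph{IV) Proof of (c).} Work on $\mathcal E$, and consider the $k$-th grant to MTD $i$ at score $x$. If it has $d=d_{i,t}>0$, then $d\ge\Delta_i(x)$. By \eqref{eq:chain} and Lemma~\ref{lem:index}(ii) with $I=\{x\}$, we also have $k\le1+4\psi/d^2\le5\psi/d^2$. The grants to $i$ at $x$ thus contribute at most
\[
\sum_{k\le5\psi/\Delta_i(x)^2}\sqrt{5\psi/k}\le\frac{10\psi}{\Delta_i(x)}
\]
to $\sum_td_{i,t}$. The event $\mathcal E^c$ contributes at most $1$ to \eqref{eq:layer}.
\end{proof}

For $\epsilon=0$ and bounded $\kappa$ or $\kappa_0$, the theorem leaves $B(T)$ as the only linear term in the regret against the oracle of \cite{ali}. For constant calibrated scores with $P_1\mu_1>\dots>P_n\mu_n$, part (c) reads
\[
R(T)\le1+10\psi\sum_{j=1}^{n-1}\frac1{P_j\mu_j-P_{j+1}\mu_{j+1}}.
\]
This order is known from \cite{kns}. We include it to show that the logarithmic term of \eqref{eq:old} is retained, with unsquared gaps. The shared context of \cite{cs} corresponds to $n=2$, $l=1$, and $\kappa_0=1$. There, part (b) gives $O(T^{2/3}\ln^{1/3}T)$ for bounded rewards.

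\section{Lower Bounds}\label{sec:lower}
The hard instances model event-driven traffic. In each slot, an event of random intensity affects a random group of MTDs, which correlates their scores. Over time, the scores drift along a bisection path. The bisection is the classical hard sequence for thresholds \cite{littlestone}, which is used against smoothed learners in \cite{blanchard}.

\begin{theorem}\label{thm:lower}
Let $n\ge2l$ and $1\le\kappa_0\le\kappa\le\infty$. For every scheduler, possibly randomized, there is an instance with these coefficients, with $\epsilon=0$, and with all MTDs always candidates, on which
\[
R(T)\ge\frac1{1500}\min\Big\{\sqrt{n\lambda T},\ (nl\lambda_0)^{1/3}T^{2/3},\ lT\Big\}.
\]
For every $\epsilon\in[0,1]$, there is also an instance satisfying \eqref{eq:mono} with $\kappa=1$ and $R(T)\ge\epsilon lT/4$.
\end{theorem}
\begin{proof}
\emph{I) Parameters.} Put $p=2l/n$, $y=lT/n$, $a=1+(\kappa-1)/p$, and $a_0=1+(\kappa_0-1)/p$. Define
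\[
u=\min\{\sqrt{a/y},\,(a_0/y)^{1/3},\,1\},\qquad r=\lfloor\min\{a_0,T\}\rfloor,\qquad k=\lfloor\min\{a/r,1/u\}\rfloor,
\]
and $\delta=u/128$. Then $k,r\ge1$. Since $a_0\ge u^3y$ and $T\ge y$, we have $r\ge u^3y/2$. Since $a\ge u^2y$, it follows that
\begin{equation}\label{eq:kr}
kr\ge\tfrac12\min\{a,r/u\}\ge u^2y/4.
\end{equation}

\emph{II) Instances.} Split the horizon into $r$ consecutive phases of at most $2T/r$ slots each. An instance is specified by signs $\zeta_{i,z,s}\in\{-1,1\}$, for MTDs $i\le n$, levels $z\le k$, and phases $s\le r$. For $1\le s\le r+1$, let
\[
x_{i,z,s}=\frac1k\Big(z-\frac12-\sum_{j=1}^{s-1}\zeta_{i,z,j}2^{-j-1}\Big)\in\Big(\frac{z-1}k,\frac zk\Big).
\]
Let $b_z=\frac14+\frac{2z-1}{4k}$ and $g_i(0)=0$. For $x\in(\frac{z-1}k,\frac zk]$, set $g_i(x)=b_z+\delta$ if $x>x_{i,z,r+1}$, and $g_i(x)=b_z-\delta$ otherwise. Because $\delta\le1/(4k)$, the function $g_i$ is nondecreasing and takes values in $[\frac14,\frac34]$ on $(0,1]$. For $s\le r$, the difference $x_{i,z,s}-x_{i,z,r+1}$ has the sign of $\zeta_{i,z,s}$. Hence,
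\[
g_i(x_{i,z,s})=b_z+\delta\zeta_{i,z,s}.
\]
In each slot of phase $s$, a level $z$ is drawn uniformly, and each MTD is \emph{affected} independently with probability $p$. An affected MTD has score $x_{i,z,s}$, and the others have score $0$. Given the scores, the MTDs are active independently with probabilities $g_i(P_i(t))$, and an active MTD has reward $1$. Thus, $\epsilon=0$.

Given $\mathcal G_{i,t}$, the score of $i$ has mass $1-p$ at $0$ and mass at most $p$ at each of $kr$ fixed points. Its law is therefore dominated by a fixed measure of total mass $1+p(kr-1)\le\kappa$. Given only $\mathcal F_t$, each of these points has mass at most $p/k$, and the total becomes $1+p(r-1)\le\kappa_0$. Normalizing the two measures gives the required reference laws.

\emph{III) Information about a sign.} Draw the signs independently and uniformly, and fix a slot $t$ in phase $s$. Reveal to the scheduler the levels and affected sets through slot $t$, all rewards before $t$, and the signs of all earlier phases. This includes everything it has observed, since the scores in phase $s$ depend only on earlier signs.

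Let $v_{i,z}$ be the posterior mean of $\zeta_{i,z,s}$. It depends only on the earlier rewards of MTD $i$ when affected at level $z$ in phase $s$. In particular, it is independent of the level and affected set of slot $t$. By \eqref{eq:kr}, the expected number of these rewards is at most $2Tp/(kr)\le16/u^2$.

The Kullback--Leibler divergence between Bernoulli laws with means $b_z+\delta$ and $b_z-\delta$ is at most $(2\delta)^2/(3/16)=64\delta^2/3$. The divergence between the laws of the data under the two signs is thus at most $1/48$. Their total variation distance equals $\E|v_{i,z}|$, and it is at most $1/8$ by Pinsker's inequality. Since $\E v_{i,z}=0$, we get $\E v_{i,z}^+\le1/16$.

\emph{IV) Regret in one slot.} Let $z$ be the level and $\mathcal A$ the affected set in slot $t$. The size of $\mathcal A$ is binomial with integer mean $2l$, which is then also its median \cite{kb}. Hence, $\Prob[|\mathcal A|\ge2l]\ge1/2$.

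On this event, choosing the better MTD from each of $l$ disjoint pairs in $\mathcal A$ earns $l(b_z+\delta/2)$ on average over the signs. The conditional expected reward of the scheduler is at most $lb_z+\delta\sum_{i\in\mathcal A}v_{i,z}^+$. The regret of a slot is never negative, so its expectation is at least
\[
\frac12\cdot\frac{\delta l}2-\delta\,np\cdot\frac1{16}=\frac{\delta l}8.
\]
Consequently, some choice of signs gives $R(T)\ge ulT/1024$. The first claim follows from $a\ge\lambda/(2l)$, $a_0\ge\lambda_0/(2l)$, and $1024\sqrt2<1500$.

\emph{V) The term $\epsilon lT$.} Take constant scores and $g_i\equiv\epsilon$. Let an instance be a fixed table of rewards $\theta_i(t)\in\{0,\epsilon\}$, and draw the table uniformly. On average, a scheduler earns at most $\epsilon l/2$ per slot. Choosing the better MTD from each of $l$ disjoint pairs earns $3\epsilon l/4$. Some table therefore gives $R(T)\ge\epsilon lT/4$.
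\end{proof}

\begin{corollary}
Let $n\ge2l$. For every $\kappa\ge1$, the minimax regret over the instances with parameters $(\epsilon,\kappa)$ is
\[
\tilde\Theta\Big(\epsilon lT+\min\big\{lT,\ \sqrt{nlT}+n\sqrt{(\kappa-1)T}\big\}\Big).
\]
For $2\le\kappa_0\le\kappa\le\infty$, the minimax regret over the instances with parameters $(\epsilon,\kappa,\kappa_0)$ is
\[
\tilde\Theta\Big(\epsilon lT+\min\big\{lT,\ n\sqrt{\kappa T},\ (\kappa_0n^2l)^{1/3}T^{2/3}\big\}\Big).
\]
Algorithm~\ref{alg} attains both rates.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $R(T)\le lT$. For the first lower bound, take $\kappa_0=\kappa$ in Theorem~\ref{thm:lower}. The middle term there equals $(\sqrt{n\lambda T})^{2/3}(lT)^{1/3}$, which is at least the smaller of the other two. For the second, use $\lambda\ge\kappa n/2$ and $\lambda_0\ge\kappa_0n/2$.
\end{proof}

Dependence leaves the rate $\sqrt{nlT}$ unchanged as long as $\kappa-1=O(l/n)$, and it dominates beyond that point. In massive access, where $l\ll n$, even weak dependence therefore matters. Correlation alone can force this cost. For $\kappa_0=1$, the instances above are i.i.d.\ over time with a score law that does not depend on the signs, and the lower bound is $\sqrt{n\lambda T}/1500$ once $T\ge n\lambda^3/l^4$. Drift alone can also force it. For $\kappa_0=\kappa$, we have $k=1$, and the scores are independent across MTDs.

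\section{Conclusions}\label{sec:end}
We have studied fast uplink grant allocation with predictions that are uncalibrated, correlated, and drifting. Under bounded dependence or bounded drift, the linear terms in the bound of \cite{ali} reduce to the information that the scores lack and to their departure from monotonicity. Neither loss can be avoided in general. We have determined the remaining cost of learning up to logarithmic factors, and a single index algorithm attains it. Two questions remain open. One is the exact power of the logarithm. The other is the dependence on $n/l$ under strong correlation with $1\le\kappa_0<2$, where our upper and lower bounds can differ by a further factor of order $(n/l)^{1/3}$.

\end{document}
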